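# Solving the effective bid process of noisy Minority Games with real market histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coolen's generating functional analysis describes the on-line Minority Game with real histories by an effective agent and an effective bid process. The bid process still involves all $2^M$ histories, and its limit $M\to\infty$ has been evaluated only approximately, in stationary states. Here this limit is taken rigorously. The result holds on any finite time interval on which the correlation and response functions satisfy Hölder conditions, decision noise is present, and the learning rate is below a stability threshold. The visit times of a typical history converge to the unique unit-intensity solution of a recursion for point processes, and both kernels of the effective agent become averages over this one history. For smooth decision noise and learning rates below the threshold, the resulting closed equations have at most one solution in this regularity class, and they have one for short times. The saddle-point derivation of the two effective processes is taken from Coolen's work and is not reproved.

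## 1. Introduction

In the Minority Game (MG) [1], $N$ agents repeatedly try to be on the minority side of a market, using the signs of the last $M$ overall bids. If these signs are replaced by random ones [2], the game is Markovian, and its on-line dynamics has been solved with generating functionals [3]. With real histories the information string performs a walk on the de Bruijn graph, and each visit to a history changes the bids subsequently made there.

Challet and Marsili [4] treated the stationary state of this walk with a fitted distribution of history frequencies. Coolen [5] derived dynamical equations, later extended to other strategy definitions in [6]. In them the kernels of the effective agent are limits of averages over a second process, for the overall bid. That process has $2^M$ histories and runs for a number of rounds of order $2^M$, so the theory is not yet independent of the system size. For real histories, [5] assumes that the limits exist and evaluates them in time-translation invariant states. It uses an ansatz of short history correlation times, an expansion in the width of the frequency distribution, and a vanishing learning rate in the calculation of that width.

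The purpose of this paper is to take the limit exactly, out of equilibrium and at finite learning rate. Under the conditions of Section 2.2, the whole bid process reduces to a *single effective history*. Its visit times are obtained by taking two independent copies of itself, keeping the visits with positive outcome, and merging them. This covers strictly real histories, as well as histories corrupted by what [5] calls consistent noise.

Two neighbouring results should be mentioned. For Markov chains on sparse random digraphs, the equilibrium weights obey a scalar distributional recursion [7]. For stochastic gradient descent with independent sampling, the analogue of fake histories, there is a rigorous limit driven by Poisson visits [8]. In our case the graph is deterministic and the walk modifies its own environment. The main task is to show that the arrivals at a history become independent of that history's own random variables. The proof borrows soft local times from [9], the weighted total variation contraction from [10], and Maurey's idea of approximation by random rounding.

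Sections 2 and 3 give the definitions and results. Section 4 solves the recursion, and Sections 5 and 6 prove that it describes the bid process. Section 7 treats the self-consistency with the effective agent.

## 2. Definitions

### 2.1 The two effective processes

Let $p=2^M=\alpha N$, and let $\eta$ be the learning rate. Time is measured in units of $p$ rounds, so the time of [5] is $\eta/2$ times ours. We fix a horizon $T$ and give round $\ell$ the time $t_\ell=\min(\ell/p,T)$.

Let $C$ be the correlation function with its equal-time jump removed, and let $G$ be the response function. Put
$$v(t)=\tfrac12[1-C(t,t)],\qquad \Gamma=\tfrac12\eta G,\qquad \gamma(t)=\Gamma(t,t).$$

Histories are words $\mu\in\{+,-\}^M$, written with the oldest letter first. Each carries a centred Gaussian process $\phi^\mu$ with covariance $\frac12(1+C)$. Each round carries centred Gaussian variables $g_\ell$ and $Z_\ell$, with variances $1$ and $\kappa^2>0$. All of these are independent. Starting from an arbitrary fixed $\mu_1$, the bid process of [5] is
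$$
\begin{aligned}
y_\ell&=\phi^{\mu_\ell}(t_\ell)-\sum_{\ell'<\ell:\ \mu_{\ell'}=\mu_\ell}\Gamma(t_\ell,t_{\ell'})A_{\ell'},&
A_\ell&=y_\ell+\sqrt{v(t_\ell)}\,g_\ell,\\
\tilde A_\ell&=(1-\zeta)A_\ell+\zeta Z_\ell,& s_\ell&=\operatorname{sgn}\tilde A_\ell .
\end{aligned}\tag{1}
$$
The next history is obtained by deleting the first letter of $\mu_\ell$ and appending $s_\ell$. Here $\zeta\in[0,1]$, and $\zeta=0$ gives strictly real histories.

Up to constant factors, the time integrals of the two kernels of [5] are the limits $R,\Sigma$ of
$$
\begin{aligned}
R_M(t,t')&=\frac1p\sum_{\ell\le tp,\ \ell'\le t'p}\frac{\partial}{\partial A_e(\ell')}\,\mathbb E\big[A_\ell\,\mathbf 1\{\mu_\ell=\mu_{\ell'}\}\big],\\
\Sigma_M(t,t')&=\frac1p\sum_{\ell\le tp,\ \ell'\le t'p}\mathbb E\big[A_\ell A_{\ell'}\,\mathbf 1\{\mu_\ell=\mu_{\ell'}\}\big].
\end{aligned}\tag{2}
$$
The perturbation $A_e(\ell')$ is added to $A_{\ell'}$, and the derivative is taken at zero.

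Let $\sigma(q)$ be an agent's strategy choice at valuation $q$, averaged over the decision noise. The effective agent obeys
$$q(t)=q(0)-\frac{\alpha\eta}{2}\int_0^t\sigma(q(x))\,R(t,dx)+\eta\sqrt{\alpha/2}\;\mathcal W(t),\tag{3}$$
where $\mathcal W$ is centred Gaussian with covariance $\Sigma$ and independent of $q(0)$. Self-consistency requires
$$C(t,t')=\mathbb E\,\sigma(q(t))\sigma(q(t')),\qquad G(t,t')=\partial_z\,\mathbb E\,\sigma(q(t))\big|_{z=0},\tag{4}$$
where $z$ is added to the right side of (3) from time $t'$ onwards.

### 2.2 Admissible kernels

A covariance $C$ and a kernel $G$ form an *admissible* pair on $[0,T]$ if there are constants $L,L',v_0>0$ and $\theta<1$ such that:

- **(A1)** $C(t,t)+C(t',t')-2C(t,t')\le L|t-t'|$ and $v\ge v_0$.
- **(A2)** $|1-\gamma|\le\theta$, and $\Gamma(t,t')=\gamma(t)+\int_{t'}^t\psi(t,x)\,dx$ with $|\psi|\le L$. The functions $\gamma$ and $\psi$ are $\frac12$-Hölder in $t$ with constant $L$, and $\psi$ is $\frac12$-Hölder in $x$ with constant $L'$.

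By (A1), $C$ and $v$ are $\frac12$-Hölder. The condition $v>0$ expresses the presence of decision noise. The condition $0<\gamma<2$ says that repeated visits to a history damp its bid.

### 2.3 A single history

Let $X=(t_1\le\dots\le t_n)$ be a finite configuration in $[0,T]$, and write $|X|=n$. Applying (1) to one history visited at these times gives variables $y_i,A_i,\tilde A_i,s_i$.

Let $\Gamma_X$ be the strictly lower triangular matrix with entries $\Gamma(t_i,t_j)$. Let $\Phi_X$ have diagonal entries $1$ and off-diagonal entries $\frac12[1+C(t_i,t_j)]$. The bids are then centred Gaussian with covariance
$$B_X=(1+\Gamma_X)^{-1}\Phi_X(1+\Gamma_X)^{-\top}.$$

Let $X^+$ consist of the points with $s_i=+$. For laws $\Lambda_1,\Lambda_2$ of configurations, define
$$\mathcal T(\Lambda_1,\Lambda_2)=\text{law of }X_1^++X_2^+,\qquad X_i\sim\Lambda_i.$$
The two configurations and their bids are generated independently, and the sum denotes superposition. A law has *unit intensity* if its mean measure is Lebesgue measure. Since each sign is fair, $\mathcal T$ preserves this property.

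## 3. The resulting theory

**Theorem 1.** *Let $T<\infty$ and $\zeta\in[0,1]$, and let $(C,G)$ be admissible on $[0,T]$.*

*(i) The equation $\Lambda=\mathcal T(\Lambda,\Lambda)$ has exactly one solution $\Lambda_*$ of unit intensity. Iteration from the Poisson law converges to it geometrically in total variation. Each of its correlation functions (factorial moment densities) is bounded.*

*(ii) In the process (1), the visit times of a uniformly chosen history during the first $Tp$ rounds converge in law to $\Lambda_*$ as $M\to\infty$.*

*(iii) For all $t,t'\le T$ the limits of (2) exist. With $X\sim\Lambda_*$, they are*
$$R(t,t')=\mathbb E\sum_{t_i\le t,\ t_j\le t'}\big[(1+\Gamma_X)^{-1}\big]_{ij},\qquad \Sigma(t,t')=\mathbb E\sum_{t_i\le t,\ t_j\le t'}[B_X]_{ij}.\tag{5}$$

For admissible kernels, the theory of [5] is therefore equivalent to (3)–(5), in which neither $N$ nor $M$ appears. A bid perturbation also acts indirectly, by changing later histories. Formula (5) proves that this contribution to $R$, which is omitted in [5], vanishes in the limit.

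The next result shows that these equations reproduce the admissibility assumption.

**Theorem 2.** *Let $\alpha,\eta>0$ and $\zeta\in[0,1]$, and let $q(0)$ have any law. Suppose that $\sigma$ has three bounded continuous derivatives, $|\sigma|<1$ and $0<\sigma'<4/\eta$. Then (3)–(5) map admissible pairs to admissible pairs. They have at most one admissible solution on any $[0,T]$, and they have one if $T$ is small enough.*

For $\zeta=1$ the signs are independent and $\Lambda_*$ is Poisson. For real histories it can be quite different, as the following calculation shows.

Take $\zeta=0$ and an unbiased start, $C(0,0)=0$. Let $a(t)$ be the expected number of ordered pairs of distinct points in $[0,t]$. The recursion and the bounded correlation functions give
$$a(t)=\tfrac12t^2+(\rho_0+o(1))\,a(t)+O(t^3)\qquad(t\to0),$$
where $\rho_0$ is the probability that two visits at time $0$ have equal signs. Write $\gamma_0=\gamma(0)$. The two bids have variances $1$ and $1-\gamma_0+\gamma_0^2$, and covariance $\frac12-\gamma_0$. Hence
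$$\lim_{t\to0}\frac{a(t)}{t^2}=\frac{\pi}{2}\Big/\arccos\frac{\frac12-\gamma_0}{\sqrt{1-\gamma_0+\gamma_0^2}}.\tag{6}$$
This tends to $3/2$ as $\gamma_0\to0$, and it is below $1$ for $\gamma_0>\frac12$. In the latter case the visits cannot be a Poisson process with a random rate, for which $a(t)\ge t^2$ by Jensen's inequality.

## 4. The effective single history

From now on $c$ and $K$ denote positive constants which may change from line to line. They depend neither on $M$ nor on the parameter $\varepsilon$ introduced below. We always take $M$ sufficiently large.

### 4.1 Bounds uniform in the number of visits

Put $S_i=A_1+\dots+A_i$, $S(t)=\sum_{t_i\le t}A_i$ and $S^*=\max_i|S_i|$. The following lemma is proved in Appendix A.

**Lemma 1.** *(a) For every deterministic $X$, the covariance matrices of $y$, $A$ and $\tilde A$ have operator norm at most $K$, and the entries of $(1+\Gamma_X)^{-1}$ are bounded by $K$. For $i\ne j$, the covariance matrix of $(\tilde A_i,\tilde A_j)$ is at least $c$ times the identity, so that $\mathbb P(s_i=s_j)\le\rho$ for a constant $\rho<1$. For all real $c_i$,*
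$$\mathbb E\,e^{\sum c_is_i}\le e^{K\sum c_i^2}.\tag{7}$$

*(b) For every realization and all visit times,*
$$S^*\le K\big(\|\phi\|_\infty+\max_i|g_i|\big),\qquad \sum_iy_i^6\le K\Big(\|\phi\|_{C^{1/4}}^6+\sum_ig_i^6\Big).$$

Part (b) applies to the random visit times of (1). The Hölder norm of $\phi$ has all moments, and $g_\ell$ is independent of $\mu_\ell$. Over any fixed number of rounds, and for any deterministic set $\mathcal S$ of histories, we therefore have
$$\mathbb E\Big[\sum_{\mu\in\mathcal S}(S^*_\mu)^6+\sum_{\ell:\,\mu_\ell\in\mathcal S}y_\ell^6\Big]\le K\big(|\mathcal S|+\mathbb E\,\#\{\ell:\mu_\ell\in\mathcal S\}\big).\tag{8}$$

### 4.2 Solution of the recursion

**Proposition 2.** *Theorem 1(i) holds. Moreover, suppose that $\Lambda,\Lambda_1,\Lambda_2$ are identically distributed random laws of unit intensity, with $\Lambda=\mathcal T(\Lambda_1,\Lambda_2)$. Then $\Lambda=\Lambda_*$ almost surely.*

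*Proof.* Let $\Delta_n$ be the supremum of the $n$-th correlation function. For $n\ge2$, one iteration replaces it by at most
$$\rho\Delta_n+\sum_{0<i<n}\binom ni\Delta_i\Delta_{n-i}.$$
Starting from the Poisson law, every $\Delta_n$ thus stays bounded.

Now consider laws of unit intensity with no multiple points and with $\mathbb E|X|^2<\infty$. Let $\nu_t$ be the Palm law of the points before $t$, given a point at $t$. Let $\Lambda^t$ be the law of the restriction to $[0,t)$. For $\beta\in(0,1]$ put $\|\nu\|=\int(1+\beta|X|)\,d|\nu|$. Adding the points in temporal order gives
$$\Lambda^t(F)=F(\emptyset)+\int_0^t\nu_x\big(F(\cdot+\delta_x)-F\big)\,dx,$$
and therefore
$$\|\Lambda^t-\Lambda'^t\|\le3\int_0^t\|\nu_x-\nu'_x\|\,dx.\tag{9}$$

Define a Markov kernel $\mathcal K_t[\Lambda]$ as follows. Add a tagged point at $t$ to $X$, generate the signs, and keep those points of $X$ which share the sign of the tag. Then superpose the positive part of an independent sample of $\Lambda^t$. By causality and sign symmetry, the Palm law of $\mathcal T(\Lambda_1,\Lambda_2)$ is
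$$\tfrac12\nu^1_t\mathcal K_t[\Lambda_2]+\tfrac12\nu^2_t\mathcal K_t[\Lambda_1].$$

As in [10], the distance $\|\nu-\nu'\|$ is the transport distance for the cost $(2+\beta n)\mathbf 1\{X\ne X'\}$, where $n=|X|+|X'|$. Apply the kernel to $X$ and $X'$ with independent signs and the same superposed sample. The expected cost becomes at most
$$2(1-c_n)+\beta(\rho n+T).$$
Here $c_n>0$ is a lower bound on the probability that no old point is kept, which exists by compactness.

For $n\ge2T/(1-\rho)$, the ratio of this cost to $2+\beta n$ is bounded away from one. For the remaining $n$ the same is true once $\beta T\le\min c_n$. Thus, for some $\vartheta<1$,
$$\|\nu_t\mathcal K_t[\Lambda]-\nu_t'\mathcal K_t[\Lambda']\|\le\vartheta\|\nu_t-\nu'_t\|+\|\nu'_t\|\,\|\Lambda^t-\Lambda'^t\|.\tag{10}$$

If $\Lambda'$ has pair correlation at most $K$, then $\|\nu'_t\|$ is bounded. Define $\operatorname{dist}(\Lambda,\Lambda')=\int_0^Te^{-K_1t}\|\nu_t-\nu'_t\|\,dt$. For large $K_1$, (9) and (10) give a constant $\vartheta'<1$ with
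$$\operatorname{dist}\big(\mathcal T(\Lambda_1,\Lambda_2),\mathcal T(\Lambda',\Lambda')\big)\le\frac{\vartheta'}2\sum_{i=1,2}\operatorname{dist}(\Lambda_i,\Lambda').\tag{11}$$
By (9) and (11), the iterates of the Poisson law converge geometrically in $\|\cdot\|$. The limit $\Lambda_*$ is a fixed point with unit intensity and bounded correlation functions.

For the random laws, tag a point of $\mathbb E\Lambda$ in the size-biased way, and let $n$ be the number of other points. The recursion keeps at most $\rho n$ of these on average and adds $T/2$ on average. By Jensen's inequality,
$$\mathbb E\min(n,z)\le\mathbb E\min(\rho n,z)+T/2\qquad\text{for all }z>0.$$
Applying Fatou's lemma to the difference gives $(1-\rho)\mathbb En\le T/2$. The same argument applies to the points coinciding with the tag, with $0$ in place of $T/2$, and shows that there are none.

Hence $\mathbb E\operatorname{dist}(\Lambda,\Lambda_*)$ is finite. By (11) it is at most $\vartheta'$ times itself, so it vanishes. This also proves uniqueness. ∎

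## 5. The role of history statistics

We cover the de Bruijn graph by layered subgraphs. We then bound the history statistics in terms of the information that the flow through a subgraph carries about its later layers.

### 5.1 Blocks and rounded times

Put $d=\lfloor M/12\rfloor$ and $W=2^{4d}$. A *core* is a word $u$ of length $M-4d$, so there are $p/W$ cores. The *block* of $u$ consists of the layers
$$\{w'uw'':\ |w'|=4d-r,\ |w''|=r\},\qquad0\le r<3d.$$

Call $u$ *good* if it has no period at most $4d$ and does not occur in $\mu_1$. The layers of a good block are disjoint. The walk enters the block only in layer $0$ and then advances one layer per round. We call such a crossing a *passage*. We consider the passages begun by round $Tp$, and run (1) for $M$ further rounds to complete them.

**Lemma 3.** *The expected number of rounds whose history ends in a core that is not good is at most $p^{1-c}$.*

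*Proof.* Fix a period at most $4d$, and let $\mathcal S_i$ be the set of histories whose last $i$ letters have that period. Alternatively, fix a core occurring in $\mu_1$, and let $\mathcal S_i$ be the set of histories ending in its first $i$ letters. In both cases $|\mathcal S_i|\le2^{4d-i}p$. For $i\ge4d$, a step into $\mathcal S_{i+1}$ requires a prescribed sign at a history of $\mathcal S_i$.

Let $n_i$ be the expected number of rounds in $\mathcal S_i$. By (8), on average all but $\frac12(n_i+|\mathcal S_i|)$ of them have $|y_\ell|\le K$. Each such round gives the other sign with probability at least $c$. So $n_{i+1}\le(1-c)n_i+K|\mathcal S_i|$. Iterate from $i=4d$ to $M-4d$, and sum over the $O(M)$ choices. ∎

Fix $\varepsilon\in(0,\frac15)$, to be chosen in Section 6.1. Put
$$\mathsf w=\lceil M^{1-\varepsilon}\rceil,\qquad \mathsf s=\lceil M^{2\varepsilon}\rceil,\qquad h=T/(\mathsf{ws}-1).$$
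Choose cut points $U_a\in(ah,(a+1)h)$ for $0\le a\le\mathsf{ws}-2$. They divide $[0,T]$ into $\mathsf{ws}$ intervals. A time exceeding exactly $a$ cut points receives the *stamp* $ah$. We group the intervals into $\mathsf w$ *windows* of $\mathsf s$ consecutive intervals each. A passage inherits the stamp and window of its first round.

For good $u$, let $\bar P_u$ be the law of (1) when each round in the block uses the stamp of its passage instead of its time. Write $\bar y_\ell$ for the resulting expression for $y_\ell$, evaluated on the actual past bids. With expectations taken under the true law $P$, put
$$e_u=\mathbb E\sum_{\ell\text{ in block }u}\big[(y_\ell-\bar y_\ell)^2+h\big].$$
The chain rule for relative entropy gives $\mathrm{KL}(P|\bar P_u)\le Ke_u$.

Let $n_\mu$ be the number of visits to $\mu$, and put $\mathcal E=p^{-1}\mathbb E\sum_\mu n_\mu\log(1+n_\mu)$. All sums over $u$ are over good cores.

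**Lemma 4.** *There are deterministic cut points for which $\sum_ue_u\le KpM^{-\varepsilon}(\log M+\mathcal E)$.*

The proof is in Appendix B. We fix such cut points.

### 5.2 Information and bias

To construct $\bar P_u$, give each history of the block an independent *mechanism*. It consists of $\phi^\mu$ and one pair $(g,Z)$ for the $i$-th visit with each stamp, for every $i$. The numbers of arrivals with each stamp, together with the mechanism, determine all bids at that history. They therefore determine the stamped arrival counts that it sends to the next layer.

We realize $P$ on the same space by multiplying $\bar P_u$ by the likelihood ratio of the bids. All almost sure identities are preserved.

Let $Y$ be the vector of stamped arrival counts in layer $d$, and let $\Theta$ collect the mechanisms of layers $d,\dots,3d-1$. Under the *product law*, $Y$ has its true distribution, and $\Theta$ is independent of $Y$ with its original distribution. Define
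$$I_u=\mathrm{KL}\big(\text{true law of }(Y,\Theta)\ \big|\ \text{product law}\big),\qquad \iota=\frac1p\sum_uI_u .$$

We repeatedly use the entropy inequality $\mathbb E_PF\le\mathrm{KL}(P|P')+\log\mathbb E_{P'}e^F$. For $2d\le r<3d$, let $F_{u,r}$ depend only on $Y$ and the mechanisms in layers $d,\dots,r$. Suppose that under the product law $e^{F_{u,r}}$ has conditional mean at most one, given $Y$ and the earlier layers. Applying the inequality to $\sum_rF_{u,r}$ gives
$$\frac1{pd}\sum_u\sum_{r=2d}^{3d-1}\mathbb E F_{u,r}\le\frac\iota d.\tag{12}$$

Group the stamp intervals into any number $k$ of consecutive periods $\tau$, and let $|\tau|$ be the number of rounds in $\tau$. Read the signs of each period cyclically. Let $n_\tau(w)$ count the occurrences of a word $w$, and put $D_\tau(w)=n_\tau(w+)-n_\tau(w-)$. A *cell of level $j$* is a pair $(\tau,w)$ with $|w|=M-j$. Summing over the cells of level $j$, define
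$$\chi_j(m)=\frac1p\,\mathbb E\sum\frac{D^2}{n}\mathbf 1\{n\ge m\},\qquad \mathcal D_j=\frac1p\,\mathbb E\sum n\log\frac{np}{2^j|\tau|}.$$
Here $1\le m\le M$. Cyclic reading, or a shift of the periods by at most $M$ rounds, affects only $M^{O(1)}$ rounds. It changes these sums, and the pair counts used below, by $M^{O(1)}$. We absorb such changes in terms $p^{1-c}$.

**Lemma 5.** *For $1\le j\le d$, and for the second bound also for $j=0$,*
$$\chi_j(m)\le K\Big[\min\Big(k2^{-j},\frac1m\Big)+\frac\iota M+p^{-c}\Big],\qquad \mathcal D_j\le K\big[k2^{-j}+\iota+p^{-c}\big].$$
*In particular, $\mathcal E\le K(1+\iota)$.*

*Proof.* Fix a layer $r\in[2d,3d)$. Each cell belongs to this layer for exactly one core. By Lemma 3, cores which are not good contribute at most $p^{1-c}$.

Under the product law, condition on $Y$ and the earlier layers. The visit stamps in layer $r$ are then fixed, and (7) holds jointly for all its signs. Linearizing each square with an independent Gaussian variable shows that, for small $c$,
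$$\mathbb E\exp\sum_{\text{cells with }n\ge m}\big(cD^2/n-1\big)\le1 .$$
Over all cores there are at most $\min(kp2^{-j},Tp/m)$ such cells. The first bound now follows from (12).

The difference $\mathcal D_{j-1}-\mathcal D_j$ is the weighted relative entropy, with respect to a fair coin, of the next sign given the last $M-j$ signs. It is therefore at most $\chi_j(1)$. It is also nonincreasing in $j$, because cyclic counts are stationary and conditioning reduces entropy. Since $\mathcal D_M=0$,
$$\mathcal D_j\le\sum_{i=j+1}^d\chi_i(1)+M\chi_d(1).$$
This gives the second bound. The last claim is the case $k=1$, $j=0$. ∎

### 5.3 Repeated histories within a window

Now take the periods to be the $\mathsf w$ windows, and set
$$J=\lceil3\log_2M\rceil,\qquad b=\lceil e^{(\log M)^{3/4}}\rceil,\qquad m=\lceil e^{(\log M)^{7/8}}\rceil .$$
For a round $\ell$ in window $\tau$, put $f_\ell=2^{-J}n_\tau(w)$, where $w$ consists of the last $M-J$ letters of $\mu_\ell$. This is a local number of visits per history. If all histories were equally frequent, it would be of order $M^{\varepsilon-1}$.

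We call round $\ell$:

- *crowded* if $f_\ell\ge M^{-\varepsilon}$, in which case the cell $(\tau,w)$ is also called crowded;
- a *repeat* if another round of its window has the same history;
- *irregular* if it is not crowded but one of the preceding $b$ rounds is a repeat.

**Lemma 6.**
$$\mathbb E\,\#\{\text{crowded rounds}\}\le Kp\,\frac{\iota+M^{-1}}{\log M},\qquad \mathbb E\,\#\{\text{irregular rounds}\}\le p\,\frac{1+\iota}{\log^2M}.$$

*Proof.* Write $\mathcal D_J$ as a weighted sum of the nonnegative terms $x\log x-x+1$, where $x=np/(2^J|\tau|)$. A crowded cell has $x\ge cM^{1-2\varepsilon}$, so each crowded round contributes at least $cp^{-1}\log M$. Lemma 5 gives the first bound. The second takes three steps.

*Slow variation of $f$.* Let $w,w'$ be the words defining $f_\ell,f_{\ell+1}$, and let $z$ be the word of length $M-J+1$ which they span. Then
$$\log\frac{f_{\ell+1}}{f_\ell}=\log\frac{2n(z)}{n(w)}-\log\frac{2n(z)}{n(w')}.$$
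Each term is a conditional log-likelihood ratio against a fair coin, and each has expected sum $p(\mathcal D_{J-1}-\mathcal D_J)$ over the rounds. Pinsker's inequality and Lemma 5 give
$$\mathbb E\sum_\ell|\log f_{\ell+1}-\log f_\ell|\le Kp\sqrt{(1+\iota)/M}.\tag{13}$$

*Large cells.* Put $j_0=\lfloor\varepsilon\log_2M\rfloor$, and let $w_j$ be the first $M-j$ letters of $\mu_\ell$. Then $n(w_J)=2^Jf_{\ell-J}$ and
$$n(w_{j-1})\le\tfrac12n(w_j)\exp\big(|D(w_j)|/n(w_j)\big).$$
Suppose that $f_{\ell-J}\le2M^{-\varepsilon}$ but $n(w_{j_0})\ge m$. Then all $n(w_j)$ with $j\ge j_0$ are at least $m$, and $\sum_{j_0<j\le J}|D(w_j)|/n(w_j)\ge1$. By Cauchy–Schwarz and Lemma 5, the expected number of such rounds is at most
$$KpJ\sqrt{1/m+\iota/M}.\tag{14}$$

*Small cells.* For $j\le j_0$, let $V_j=\sum n(n-1)$. The sum runs over cells of level $j$ whose prefix of length $M-j_0$ has count below $m$. Thus $V_{j_0}\le mTp$, and $V_j-V_{j-1}$ counts the ordered pairs in these cells whose next signs differ.

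The number of such pairs in layer $r$ of a block is at least
$$F=\sum_{(i,i')}\min\{1,(\tilde A_i)_+,(-\tilde A_{i'})_+\},$$
where the sum runs over all ordered pairs in the selected cells of that layer. Let $V$ be the number of terms.

Under the product law, $Y$ and the earlier layers determine the selection. Conditionally on them, Lemma 1(a) gives $\mathbb EF\ge cV$. Also $\|\nabla F\|^2\le4mV$. Gaussian concentration therefore shows that $\exp[c'm^{-1}(cV/2-F)]$ has conditional mean at most one, for a small constant $c'$. By (12) and Lemma 3,
$$\mathbb EV_{j-1}\le(1-c)\,\mathbb EV_j+Kmp\,(\iota/M+p^{-c}).$$
Iterating gives
$$\mathbb EV_0\le Kmp\,(M^{-c\varepsilon}+\iota/M).\tag{15}$$

Together, (14) and (15) bound the expected number of repeats $\ell$ with $f_{\ell-J}\le2M^{-\varepsilon}$. An irregular round either follows such a repeat within $b$ rounds, or follows a change of at least $\log2$ in $\log f$ within $b+J$ rounds. Multiplying (14) and (15) by $b$, and (13) by $2(b+J)$, proves the second bound. ∎

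## 6. Calculating the history statistics

### 6.1 The information vanishes

**Proposition 7.** *If $\varepsilon$ is small enough, then $\iota\to0$ as $M\to\infty$.*

*Proof.* We sample the first $d$ layers in such a way that $Y$ is almost determined by variables independent of $\Theta$. The method of sampling does not affect $I_u$.

We will use a simple bound on the Shannon entropy $H$. For a random vector $\mathbf n$ of nonnegative integers indexed by a set $E$, comparison with independent geometric variables of ratio $1/z$ gives
$$H(\mathbf n)\le\mathbb E|\mathbf n|\,\log z+2|E|/z\qquad(z\ge2),\tag{16}$$
where $|\mathbf n|$ is the sum of the entries.

**Construction.** Assign to window $\tau\in\{1,\dots,\mathsf w\}$ the *slab* of layers $(\tau-1)b,\dots,\tau b-1$. These fit because $\mathsf wb\le d$. Let $E_\tau$ be the set of pairs consisting of a stamp of this window and a history in layer $\tau b$. Thus $|E_\tau|=\mathsf sW$. Let $Y_\tau$, indexed by $E_\tau$, count the exits from the slab of the passages of window $\tau$.

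An entrance $z$ to the slab and an exit $e$ with the same stamp are joined by at most one path. Let $P_\tau(z,e)$ be the probability of that path, computed from the fields $\phi^\mu$ and the bids of earlier windows only. Call the path *light* if this probability is at most $M^{-9}$, and *heavy* otherwise. Let $P'_\tau$ be $P_\tau$ restricted to light paths.

A passage of window $\tau$ entering the slab at $z$ first draws a proposed path from $P_\tau(z,\cdot)$. It follows the proposal, with $(g,Z)$ sampled conditionally on each proposed sign. If it meets a history of the slab already visited by a passage of this window, we say that it *collides*. It then crosses the rest of the slab with fresh randomness. Outside its own slab, a passage uses the mechanisms. This produces the law $\bar P_u$.

The proposals are drawn by soft local times [9, Section 4]. Take independent unit-rate Poisson processes $\Pi_e$ on $\mathbb R_+$, indexed by $E_\tau$ and by one extra index representing all heavy paths. Start with the vector $\lambda=0$. For the $i$-th proposal, raise $\lambda$ by $\xi_i$ times the required probability vector, with the least $\xi_i$ that reaches a new Poisson point. By memorylessness, given the past, $\xi_i$ is standard exponential and the index of the new point has the required law. If that index is the extra one, choose the heavy path with fresh randomness.

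At the end of the window, the light proposals have exit counts
$$\hat Y_\tau(e)=\Pi_e[0,\lambda(e)],\qquad\lambda=\mathbf xP'_\tau,\qquad \mathbf x(z)=\sum_{i:\,z_i=z}\xi_i .$$

Let $\omega$ collect all these Poisson processes and the mechanisms of layers below $d$. By induction, $\omega$ and $Y_1,\dots,Y_\tau$ determine all bids in layers $\tau b,\dots,d-1$ during the first $\tau$ windows. Hence $P_\tau$ is a function of $(\omega,Y_{<\tau})$, and $Y$ is a function of $(\omega,Y_1,\dots,Y_{\mathsf w})$.

Under $\bar P_u$, $\omega$ and $\Theta$ are independent. The chain rule therefore gives, with all entropies taken under $P$,
$$I_u\le Ke_u+H(Y|\omega)\le Ke_u+\sum_\tau H(\hat Y_\tau|\omega,Y_{<\tau})+\sum_\tau H(Y_\tau|\hat Y_\tau).\tag{17}$$
In particular $\iota$ is finite.

**Entropy of the proposals.** Let $n_u$ be the expected number of passages, so that $\sum_un_u\le Tp$. Under $\bar P_u$, $\exp\sum_i(\xi_i/2-\log2)$ has mean one. The entropy inequality gives $\sum_\tau\mathbb E|\mathbf x|\le2n_u+Ke_u$.

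Round each coordinate of $\mathbf x/M$ to a neighbouring integer, independently and without bias. Call the result $\mathbf x'$, and put $\lambda'=M\mathbf x'P'_\tau$. Each row of $P'_\tau$ has squared Euclidean norm at most $M^{-9}$, so
$$\mathbb E\|\lambda-\lambda'\|_2^2\le M^{-8}\,\mathbb E|\mathbf x|.$$
Given $(\omega,Y_{<\tau})$, we describe $\hat Y_\tau$ in three stages.

First we specify $\mathbf x'$. Let $\pi$ be the geometric law used in (16) with $z=M^3$. The cost is at most
$$\mathbb E[-\log\pi(\mathbf x')]\le3\,\mathbb E|\mathbf x|\,\frac{\log M}M+\frac{2\mathsf sW}{M^3}.$$

Next we list the indices $e$ with $|\lambda(e)-\lambda'(e)|>M^{-3}$, together with their values $\hat Y_\tau(e)$. On average there are at most $M^{-2}\mathbb E|\mathbf x|$ of them. Each entry costs at most $KM$, as does the length of the list.

Finally, let $k_e$ be the number of points of $\Pi_e$ within $M^{-3}$ of $\lambda'(e)$. Each unlisted $\hat Y_\tau(e)$ has at most $1+k_e$ possible values, so these cost at most $\mathbb E\sum_ek_e$. Under $\bar P_u$, the Poisson processes of window $\tau$ are independent of $P'_\tau$ and of those of earlier windows. For each fixed value of $\mathbf x'$, the sum $\sum_ek_e$ is thus conditionally Poisson, with mean at most $2\mathsf sW/M^3$. Consequently
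$$\prod_\tau\sum_{\mathbf x'}\pi(\mathbf x')\exp\Big(\sum_ek_e-4\mathsf sW/M^3\Big)$$
has mean at most one under $\bar P_u$. Keeping only the realized $\mathbf x'$ in each sum, the entropy inequality gives
$$\sum_\tau\mathbb E\sum_ek_e\le\sum_\tau\mathbb E[-\log\pi(\mathbf x')]+4\mathsf{ws}W/M^3+Ke_u.$$

Adding the three costs and using $\mathsf{ws}\le M^2$, we obtain
$$\sum_u\sum_\tau H(\hat Y_\tau|\omega,Y_{<\tau})\le K\sum_ue_u+o(p).\tag{18}$$

**Entropy of the corrections.** To obtain $Y_\tau$ from $\hat Y_\tau$, remove the light proposals of colliding passages. Then add the true exits of all passages which collide or have a heavy proposal. We count these over all $u$ and $\tau$ together.

Apart from $M^{O(1)}$ rounds near window boundaries, each round is the slab exit of at most one passage. With the same exceptions, the exit round of a colliding passage is crowded or irregular.

A step with $|\bar y|\le2(\log M)^{1/3}$ has probability at most $1-e^{-K(\log M)^{2/3}}$. By the choice of $b$, fewer than half the steps of a heavy path are of this kind. Each round is a step in a passage's own slab for at most $2b$ cores. Using (8) for $y$ and the definition of $e_u$ for $y-\bar y$, the expected number of heavy passages which do not collide is at most
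$$Kp/\log^2M+K\sum_ue_u.$$

Let $n_{\rm cr}$ be the expected number of crowded rounds. Let $n_{\rm ot}$ be the expected number of colliding or heavy passages whose exit round is not crowded or is near a boundary. By Lemma 6,
$$n_{\rm ot}\le Kp\,\frac{1+\iota}{\log^2M}+K\sum_ue_u .$$
We now apply (16) three times.

1. Mark the proposals to be removed, using the points of $\hat Y_\tau$ as index set and $z=M^\varepsilon$. This costs $\varepsilon(n_{\rm cr}+n_{\rm ot})\log M+o(p)$.
2. Specify the added exits at crowded rounds. There are at most $TpM^\varepsilon2^{-J}$ crowded cells, each attached to one core, so listing them costs $o(p)$. They contain at most $KpM^{3\varepsilon}$ pairs of a stamp and a history. With $z=M^{4\varepsilon}$, the exits cost $4\varepsilon n_{\rm cr}\log M+o(p)$.
3. Specify the remaining exits, using all of $E_\tau$ and $z=M^3$. This costs $3n_{\rm ot}\log M+o(p)$.

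**Conclusion.** Lemmas 4 and 5 give $\sum_ue_u\le KpM^{-\varepsilon}(\log M+\iota)$. Lemma 6 gives $n_{\rm cr}\log M\le Kp(\iota+M^{-1})$. Inserting all these bounds into (17) yields
$$\iota\le K\varepsilon\,\iota+o(1)(1+\iota).$$
The constant $K$ does not depend on $\varepsilon$. Choosing $K\varepsilon<\frac12$ proves the proposition. ∎

### 6.2 Proof of Theorem 1(ii) and (iii)

Choose $\mu$ uniformly, and form the binary tree of its predecessors in the de Bruijn graph. Order the two predecessors of each vertex at random, so that every subtree has the same law as the whole tree. Let $X_x$ be the visit times at vertex $x$. Since $\mathbb E|X_x|\le T$, the family $(X_x)$ is tight. Consider any subsequential limit.

Fix a depth $j$, and choose $r$ uniformly in $[2d,3d)$. With probability $1-o(1)$, $\mu$ lies in layer $r$ of a good block. Layers $r-j,\dots,r$ split into connected components with $2^j$ histories per layer. One of these components contains the tree down to depth $j$.

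Components whose values of $r$ agree modulo $j+1$ are disjoint. The arrivals in the first layer of a component are determined by $Y$ and the mechanisms of earlier layers. For each component, take the expected relative entropy of its mechanisms, given these arrivals, with respect to their original law. By the chain rule and convexity, the sum of these quantities over one residue class is at most $I_u$. Their average is therefore at most $K(j+1)2^j\iota/M$, which tends to zero.

By Pinsker's inequality, the mechanisms in the tree are thus asymptotically independent of the arrivals at depth $j$, and have their original law. Stamps differ from true times by $o(1)$, and the law of $X^+$ is continuous in $X$. In the limit, given the configurations at depth $j$, those nearer the root are therefore generated by independent applications of $X=X_1^++X_2^+$. By sign symmetry, it does not matter which sign leads towards the root.

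Since $j$ is arbitrary, the same holds conditionally on $\mathcal F_j=\sigma(X_x:|x|\ge j)$. In particular,
$$\mathbb E\big[X_\emptyset[0,t]\,\big|\,\mathcal F_j\big]=2^{-j}\sum_{|x|=j}X_x[0,t].$$
Before the limit, the sum on the right is the count of a uniformly chosen cell of level $j$, up to negligible boundary terms. Apply Lemma 5 with two periods, divided at the cut point nearest $t$. Proposition 7, Pinsker's inequality and Fatou's lemma show that the right side differs from $t$ by at most $K2^{-j/2}$ in $L^1$.

Let $\Lambda_x$ be the law of $X_x$ conditional on $\bigcap_j\mathcal F_j$. By backward martingale convergence, these random laws have unit intensity and satisfy $\Lambda_\emptyset=\mathcal T(\Lambda_1,\Lambda_2)$. They are identically distributed, so Proposition 2 gives $\Lambda_\emptyset=\Lambda_*$. This proves (ii).

The argument also gives joint convergence of the visit times, the field and the bids at the root to those of Section 2.3, with $X\sim\Lambda_*$. The $g_i$ are continuous functions of these variables. Adding $A_e(\ell')$ amounts to shifting $g_{\ell'}$, so Gaussian integration by parts turns (2) into
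$$\Sigma_M(t,t')=\mathbb E\,S(t)S(t'),\qquad R_M(t,t')=\mathbb E\Big[S(t)\sum_{t_j\le t'}\frac{g_j}{\sqrt{v(t_j)}}\Big],$$
both evaluated at the random history $\mu$.

By (8), $S^*$ is bounded in $L^6$. The sum over $j$ is a martingale with second moment at most $T/v_0$. Both products are therefore uniformly integrable. The limit has no point at $t$ or $t'$, so the expectations converge. Conditioning on $X$ gives (5). ∎

## 7. Closed theory for the order parameters

We prove Theorem 2 by a Volterra contraction, a method also used for the equations of [8].

**The history side.** By Lemma 1(a), $\mathbb E(\mathcal W(t)-\mathcal W(t'))^2\le K|t-t'|$. Let $\hat\nu_x$ be the Palm law of all the other points, given a point at $x$. Then $R(t,dx)=Q(t,x)\,dx$, where
$$Q(t,x)=\int\hat\nu_x(dX)\sum_{t_i\le t}\big[(1+\Gamma_{X+\delta_x})^{-1}\big]_{i,\rm tag}.$$
The matrix entries and the pair correlation are bounded. So $Q$ is bounded, and Lipschitz in $t\ge x$.

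For $n$ visits, the covariance of $\tilde A$ has eigenvalues between $cn^{-2}$ and $K$. Suppose that the entries of $\Gamma_X$ and $\Phi_X$ change by at most $\delta$, within the admissible class. The resolvent identity and Pinsker's inequality for Gaussian laws then show that
$$(1+\Gamma_X)^{-1},\ B_X\ \text{and the law of the signs change by at most }Kn^K\delta,\tag{19}$$
the last in total variation.

The law $\hat\nu_x$ is invariant for the version of $\mathcal K_x$ which acts on all of $[0,T]$. That version contracts by the same proof as in Section 4.2. Now move the tag from $x$ to $x'$. Since the correlation functions are bounded, configurations with a point between $x$ and $x'$ contribute $O(|x-x'|)$. On the other configurations, (19) applies with $\delta=K|x-x'|^{1/2}$. Thus $\|\hat\nu_x-\hat\nu_{x'}\|\le K|x-x'|^{1/2}$, and $Q$ has a version that is $\frac12$-Hölder in $x$.

Next take two admissible pairs, and let $\delta(t)$ be their uniform distance up to time $t$. By (9), (10), (19) and Gronwall's lemma, $\|\nu_t-\nu'_t\|\le K\delta(t)$. Grouping the pairs in (5) by their later point gives, for $t'\le t$,
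$$\int_0^t|Q-Q'|(t,x)\,dx+|\Sigma-\Sigma'|(t,t')\le K\int_0^t\delta(x)\,dx.\tag{20}$$

**The agent side.** Equation (3) is a Volterra equation with a bounded kernel and a Lipschitz nonlinearity. It has a unique solution, and $\mathbb E(q(t)-q(t'))^2\le K|t-t'|$. Put
$$V(t,x)=-\tfrac12\alpha\eta\,Q(t,x)\sigma'(q(x)),$$
and let $\mathcal V$ be the sum of its Volterra powers $V,V^2,\dots$. Both kernels are bounded, and $\frac12$-Hölder in each variable in $L^2$. Moreover,
$$G(t,t')=\mathbb E\Big[\sigma'(q(t))\Big(1+\int_{t'}^t\mathcal V(t,x)\,dx\Big)\Big].\tag{21}$$
This gives the regularity required in (A1) and (A2). The functions $v=\frac12(1-\mathbb E\sigma(q)^2)$ and $\gamma=\frac12\eta\,\mathbb E\sigma'(q)$ are continuous, with $v>0$ and $0<\gamma<2$. So the new pair is admissible.

Changing $Q$ at fixed noise changes the integrands of (4) and (21) by at most $K\int_0^t\delta$, by (20) and Gronwall's lemma. To change the noise, note that the derivative of $q(t)$ with respect to the noise path is a constant times the measure $\delta_t+\mathcal V(t,x)\,dx$. Differentiating (3) twice more shows that the second derivatives of both integrands are measures on $[0,t]^2$ with bounded total variation. Gaussian interpolation therefore bounds the change in their means by $K\sup_{[0,t]^2}|\Sigma-\Sigma'|$. Altogether,
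$$\delta_{\rm new}(t)\le K\int_0^t\delta(x)\,dx.\tag{22}$$
This proves uniqueness.

**Existence for short times.** The law of $q(0)$ fixes $v(0)$ and $\gamma(0)$. Choose $v_0$ and $\theta$ with $0<v_0<v(0)$ and $|1-\gamma(0)|<\theta<1$. If $L\ge1$ and $L^2T\le1$, Appendix A shows that the constants of Lemma 1(a) do not depend on $L$ or $L'$.

The new pair then has a constant $L_0\ge1$ independent of $L$ and $L'$. Take $L=L_0$. The new Hölder constant in $x$ is bounded independently of $L'$, and we take $L'$ to be this bound. For small $T$, the bounds involving $v_0$ and $\theta$ are preserved as well.

Iteration from the constant kernels with the correct initial values thus stays in one admissible class. It converges uniformly by (22). The limit is admissible by the Arzelà–Ascoli theorem, and it is a fixed point by (22). ∎

## 8. Discussion

For admissible kernels, real and fake histories differ only in the law of the visits to one effective history. This law is Poisson for fake histories and is the fixed point $\Lambda_*$ in general. Obtaining it requires no stationarity, no assumption on history correlation times and no expansion. As (6) shows, it contains effects of a finite learning rate that Poisson visits with a random frequency cannot reproduce.

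Several questions remain. The theorems concern the effective processes of [5], and the passage from the $N$-agent game to those processes still rests on the saddle-point argument given there. We have not treated zero decision noise, learning rates with $\gamma\ge2$, or the inconsistent history noise of [5]. Theorem 1 holds on every finite interval of admissibility, but existence of a self-consistent admissible solution is proved only for short times.

## Appendix A. Proof of Lemma 1

By (A2),
$$y_i=\phi(t_i)-\gamma(t_i)S_{i-1}-\int_0^{t_i}\psi(t_i,x)S(x)\,dx.\tag{23}$$
It follows that
$$|S_i|\le\theta|S_{i-1}|+\big|\phi(t_i)+\sqrt{v(t_i)}\,g_i\big|+L\int_0^{t_i}|S(x)|\,dx.$$
Summing the geometric series and applying Gronwall's lemma gives the bound on $S^*$. For deterministic times, the same argument in $L^2$ gives $\max_i\mathbb ES_i^2\le K$.

Taking differences in (23), we find
$$y_{i+1}=(1-\gamma(t_i))\,y_i-\gamma(t_i)\sqrt{v(t_i)}\,g_i+r_i,$$
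where
$$r_i=\phi(t_{i+1})-\phi(t_i)-[\gamma(t_{i+1})-\gamma(t_i)]S_i-\Big[\int_0^t\psi(t,x)S(x)\,dx\Big]_{t=t_i}^{t=t_{i+1}}.$$
Put $r_0=y_1=\phi(t_1)$. Then $y$ is obtained from $r$ and $g$ by triangular matrices with geometrically decaying entries. These matrices are bounded on $\ell^2$ and $\ell^6$, uniformly in $n$.

For $i\ge1$ we have $|r_i|\le|\phi(t_{i+1})-\phi(t_i)|+K(t_{i+1}-t_i)^{1/2}S^*$. Summing sixth powers proves (b).

For deterministic times, $\mathbb Er_i^2\le K(t_{i+1}-t_i)$ for $i\ge1$. So the covariance of $r$ has bounded trace, and the covariances of $y,A,\tilde A$ have bounded norm. The entries of $(1+\Gamma_X)^{-1}$ equal $\mathbb E[A_ig_j]/\sqrt{v(t_j)}$ and are therefore bounded. Each $\tilde A_i$ has variance at least $c$ given the earlier ones. This bounds the determinant of each $2\times2$ covariance from below, and hence its least eigenvalue.

Finally, the mean of $s_i$ given $\phi$ and the earlier visits is an odd, uniformly Lipschitz function of $y_i$. Thus $\sum c_is_i$ is the sum of a martingale with increments at most $2|c_i|$ and a centred Lipschitz function of $y$. The Azuma–Hoeffding bound, Gaussian concentration and Cauchy–Schwarz give (7).

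If $L\ge1$ and $L^2T\le1$, all constants in (a) can be chosen to depend only on $\theta,v_0,\zeta,\kappa$. ∎

## Appendix B. Proof of Lemma 4

Choose the $U_a$ uniformly in their intervals, independently of each other and of the true process. Consider a visit to $\mu$ at time $t$, in layer $r$, with stamp $\bar t$. Then $|t-\bar t|\le2h$. Subtracting the two versions of (23) gives
$$|y-\bar y|\le|\phi(t)-\phi(\bar t)|+K\sqrt h\,S^*+\Big|\int_0^{\bar t}\psi(\bar t,x)\,[\bar S(x)-S(x)]\,dx\Big|.$$
Here $\bar S(x)$, for $x\in(ah,(a+1)h)$, is the sum of the bids at $\mu$ up to round $pU_a+r$.

Fix the trajectory and one of the two possible values of $\bar t$. Over the cut points, the integral is a constant plus $O(1/h)$ independent terms of size $O(hS^*)$. Its variance is therefore at most $Kh(S^*)^2$. Its mean is $O(\sqrt h\,S^*)$, because $\psi$ is $\frac12$-Hölder in $x$. The shift by $r$ rounds changes the law of each $U_a$ by only $M^{O(1)}/p$ in total variation, and does not affect this bound.

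Extend the noises at successive visits to $\mu$ to an infinite independent sequence $(g_i)$. Put
$$\Xi_\mu=1+h^{-1}\sup_{|t-t'|\le2h}|\phi(t)-\phi(t')|^2+\|\phi\|_\infty^2+\sup_i\,(g_i^2-8\log i)_+ .$$
By Lemma 1(b), the average of $(y-\bar y)^2+h$ over the cut points is at most $Kh(\Xi_\mu+\log n_\mu)$.

The standard Gaussian bounds on suprema, applied on $O(1/h)$ intervals of length $O(h)$, give $\mathbb Ee^{c\Xi_\mu}\le K/h$. Young's inequality gives
$$cn_\mu\Xi_\mu\le n_\mu\log(n_\mu/h)+he^{c\Xi_\mu}.$$
Each round lies in at most $M$ blocks. The average of $\sum_ue_u$ over the cut points is therefore at most $KMhp(\log M+\mathcal E)$. Since $Mh\le KM^{-\varepsilon}$, some deterministic choice satisfies the claimed bound. ∎
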